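# Polynomial Memory Cannot Beat 0.3178… for One-Pass Submodular+Supermodular Maximization Subject to a Fairness Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the memory needed to maximize a monotone submodular function plus a monotone supermodular function in one pass over an adversarially ordered stream, when a fairness constraint divides a total budget $k$ among $l$ groups. For submodular objectives, the best ratio with memory nearly linear in $k$ is known to be $\rho=0.3178\ldots$, whereas memory $2^{O(k\log k)}$ gives $1/2-\epsilon$. We prove two lower bounds in the range between these results. Both apply to randomized algorithms, to all sufficiently large $l$, and to equal group budgets of any size. First, the ratio $\rho+\epsilon$ requires memory $k\cdot2^{\Omega(l^{\xi})}$, where $\xi>0$ and the hidden constant depend on $\epsilon$. Hence, for submodular objectives, memory polynomial in $k$ gives no better ratio than nearly linear memory. Second, the ratio $0.4996$ requires memory $k\cdot2^{\Omega(l)}$. The bounds already hold for a coverage function known in advance, and they extend to every supermodular curvature in $[0,1)$.

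**Key words:** submodular function; supermodular function; fairness constraint; streaming algorithm; memory lower bound

## 1 Introduction

Submodular functions describe diminishing returns, and maximizing them is a basic step in data summarization. For a monotone function, the ratio $1-1/e$ is attainable in polynomial time under a cardinality constraint [1] or a matroid constraint [2]. When the data can be read only once, memory becomes the bottleneck. Under a cardinality constraint $k$, memory nearly linear in $k$ gives $1/2-\epsilon$ [3], and no memory bound depending only on $k$ gives a constant above $1/2$ [4].

Some objectives also reward complementary elements. Bai and Bilmes [5] modeled them as sums $h=f+g$ of a submodular and a supermodular function. Their guarantees depend on the curvature $c^g$ of $g$.

A fairness constraint divides the elements into $l$ groups and gives group $j$ a budget $k_j$, with $\sum_jk_j=k$ [6, 7]. Wang et al. [6] obtained the ratio $1/2-\epsilon$ for submodular objectives in one pass by keeping an unrestricted buffer. Zhang et al. [8] extended this approach to $f+g$ and stated a ratio arbitrarily close to $(1-c^g)^2/((1-c^g)^2+1)$. Their memory bound includes the size of the buffer, which is not bounded in terms of $k$ and $l$. We ask how much memory such guarantees really need.

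The fairness constraint is a partition matroid, so results for monotone submodular functions over matroids apply. Chakrabarti and Kale [9] obtained the ratio $1/4$. Feldman et al. [10] obtained $\rho-\epsilon$ with $O_\epsilon(k)$ stored elements, where

$$\rho=e^{-\alpha}=\frac1{2+\alpha}=0.3178\ldots$$

and $\alpha$ is the positive root of $e^\alpha=2+\alpha$. Huang et al. [11] obtained $1/2-\epsilon$ with memory $O_\epsilon(k^{5k+1}\log k)$.

The closest earlier work is by Hajiaghayi, Mittal, and Monemizadeh [12]. They proved that $\rho$ is optimal with $k\,\mathrm{polylog}(n)$ bits, where $n$ is the number of elements. Their hard streams have length $k^{1+o(1)}$, so an algorithm with memory $k^{1.01}$ can store them entirely. To our knowledge, it remained possible that $O(k^2)$ stored elements suffice for $1/2-\epsilon$.

We rule this out for every polynomial. For large $l$ and equal budgets, every one-pass algorithm with ratio $\rho+\epsilon$ in adversarial order needs memory $k\cdot2^{\Omega(l^\xi)}$, where $\xi=\xi(\epsilon)>0$ (Theorem 1). For the ratio $0.4996$, the bound rises to $k\cdot2^{\Omega(l)}$ (Theorem 2). With unit budgets, the second bound matches the algorithm of Ref. [11] up to a logarithmic factor in the exponent. The hardness comes from the submodular part and persists for every $c^g\in[0,1)$.

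Our first construction builds on Ref. [12]. From that paper we take the sellers and buyers, the keys that are disclosed too late, the random walk with its rule for offers, and the charging argument. The counting argument in Lemma 1 is standard in streaming lower bounds [13, 14]. The blocks in Section 2 adapt the hidden-element constructions of Refs. [4, 11].

The new ingredient is a way of hiding the optimum among exponentially many keys with few groups. A key is a sparse labeling of an alphabet of size $d$, and the label of a word is the sum of the labels of its letters. Labels given by sums also occur in the Ruzsa–Szemerédi constructions of Ref. [13]. Here sellers are described by words of constant length, so there are only $d^{O(1)}$ groups, and buyers by words that are one letter longer. With the correct key, the extra letter lets a seller reach buyers with any future. A guess fixed in advance mostly reaches buyers that copy the seller's own future, except with probability $e^{-\Omega(d)}$.

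Section 2 gives the model and two general lemmas. Section 3 proves the facts that we need about the random walk. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2 Preliminary

Let $E=E_1\cup\cdots\cup E_l$ be a ground set of $n$ elements, divided into disjoint groups, and write $[m]=\{1,\ldots,m\}$. A set $X$ is *feasible* if $|X\cap E_j|\leqslant k_j$ for all $j\in[l]$. The objective is $h=f+g$, where $f$ is submodular, $g$ is supermodular, and both are monotone and vanish on $\varnothing$. The curvature of $g$ is

$$c^g=1-\min_{e\in E}\frac{g(\{e\})}{g(E)-g(E\setminus\{e\})}.$$

Until Corollary 1 we take $g=0$. Our functions $f$ are *coverage functions*: $f(X)=\mu(\bigcup_{e\in X}U_e)$ for sets $U_e$ of finite measure. They are monotone and submodular.

**Definition 1** A *stream* is a sequence of distinct elements of $E$, and OPT is the largest value of a feasible subset of the stream. A *one-pass algorithm* knows $E$, the groups, the budgets, and the objective in advance. It has unlimited time and randomness, reads the stream once, and always returns a feasible subset of the stream. It has *memory $s$* if at least one of the following holds:

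1. It keeps $s$ bits between consecutive arrivals.
2. It keeps arbitrary side information but at most $s$ elements, cannot recover a discarded element, and returns only elements that it has kept.

Knowing the objective is at least as helpful as having a value oracle, so our bounds apply to the oracle model too.

Both lower bounds use the following structure.

**Definition 2** A *keyed system* has $l$ groups, $N$ stages, a finite set $\mathcal K$ of keys, and a $\sigma$-finite measure space $(U,\mu)$. For each group $j$ and each key vector $K\in\mathcal K^N$, it has an *item* $e=(j,K)$ with a stage $\sigma(e)\in[N]$ and a set $U_e\subseteq U$. It also specifies when one key is *close* to another. Every key is close to itself, and a fixed key is close to a uniformly random key with probability at most $\zeta$.

Given a true key vector $K^*$, the item $e=(j,K)$ is *visible* if $K_\sigma=K^*_\sigma$ for all $\sigma<\sigma(e)$. A visible item is a *decoy* if, for every $\sigma\geqslant\sigma(e)$, the key $K_\sigma$ is not close to $K^*_\sigma$.

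**Definition 3** A keyed system has *gap* $\beta$ if there is $V>0$ such that $\mu(U_e)\leqslant V$ for all items and the following hold for every $K^*$:

1. The items $(j,K^*)$, $j\in[l]$, together cover measure at least $V$.
2. There are numbers $\lambda_0,\ldots,\lambda_l\geqslant0$, with sum at most $\beta V$, such that every set $X$ of decoys covers measure at most $\lambda_0+\sum_{(j,K)\in X}\lambda_j$.

We turn a keyed system into an instance in which every budget equals a given integer $k_0$. Take $k_0$ disjoint copies of $U$. For each item $e=(j,K)$ and each copy, put two *twin* elements into $E_j$, both covering that copy of $U_e$. Thus $k=lk_0$ and $n=2k|\mathcal K|^N$. Algorithm 1 generates the stream.

**Algorithm 1 Hard stream**

```
draw the true key vector K* uniformly at random;
for each item and each copy, select one twin by an independent fair coin;
for σ = 1, ..., N do
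    present the selected twins of all visible items of stage σ,
    in a fixed order of items and copies;
end for
```

**Lemma 1** Suppose that the keyed system has gap $\beta$. For every one-pass algorithm with memory $s$, there is a stream with $\mathrm{OPT}\geqslant k_0V$ on which its output $X$ satisfies

$$\mathbb E f(X)\leqslant\left(\beta+\frac{N^2\zeta s}{k_0}\right)\mathrm{OPT}.$$

**Proof** The items $(j,K^*)$ are visible, so every stream of Algorithm 1 has $\mathrm{OPT}\geqslant k_0V$. By averaging, it suffices to fix the random choices of the algorithm and bound $\mathbb E f(X)$ over the random stream.

Fix a stage $\sigma$ and condition on $K^*_1,\ldots,K^*_{\sigma-1}$. The prefix ending with stage $\sigma$ then depends only on the twin selections.

Suppose first that the algorithm keeps $s$ bits, and let $z$ be its state after this prefix. Call an element *retained* if it occurs in every such prefix that leads to $z$. If $m(z)$ elements are retained, then $\Pr[z]\leqslant2^{-m(z)}$. Hence $\mathbb E\,m(z)$ is at most the entropy of $z$, which is at most $s$. Every output element of stage $\sigma$ is retained. Otherwise, another prefix with the same state, followed by the same suffix, would make the algorithm return an element that never arrived.

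For the second kind of memory, let the retained elements be those kept after the prefix. The same two properties hold.

In both cases, the retained set is independent of $K^*_\sigma,\ldots,K^*_N$. A retained element of stage $\sigma$ therefore fails to be a decoy with probability at most $N\zeta$. Summing over stages, $X$ contains at most $N^2\zeta s$ non-decoys in expectation, and each adds at most $V$. By Definition 3, applied in every copy, the decoys in the feasible set $X$ cover at most $k_0\lambda_0+k_0\sum_{j\in[l]}\lambda_j\leqslant k_0\beta V$. ■

We next describe a device that makes correct items disjoint while decoys overlap. Fix $\nu\in(0,1)$ and let $I=\lceil\nu^{-2}\rceil$. The stages come in *blocks* of $I$. They are written $(t,i)$, with $t$ the block and $i\in[I]$, and are ordered lexicographically. We write $K[t]=K_{t,I}$ for the last key of block $t$.

A point of $U$ consists of a *base point* and a *mark* $Z(t,i,x)\in\{0,1\}$ for each stage $(t,i)$ and each key $x$. The marks are independent of each other and of the base point, and each equals $1$ with probability $1-e^{-\nu}$. Let $\tau_t^K$ be the least $i$ with $Z(t,i,K_{t,i})=1$, or $\infty$ if there is none. An item $e=(j,K)$ of stage $(t,i)$ covers

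$$U_e=R_e\cap\{\tau^K_t=i\}.$$

Its *target* $R_e$ is a set determined by the base point and by the values $\tau^K_{t'}$ with $t'<t$. For later use, put $\pi_i=\nu\Pr[\tau_t^K\geqslant i]=\nu e^{-\nu(i-1)}$ and note that

$$\Pr[\tau_t^K\leqslant I]\geqslant1-\nu,\qquad\sum_{i\in[I]}\pi_i\leqslant1+\nu.\tag{1}$$

Let $\psi(q)=1-q+q\ln q$, which lies in $[0,1]$ for $q\in(0,1]$.

**Lemma 2** Fix $K^*$. For an item $e$ of stage $(t,i)$, let $F_e=R_e\cap\{\tau_t^{K^*}\geqslant i\}$. Let $q:U\to(0,1]$ depend only on the base point and the true marks $Z(t,i,K^*_{t,i})$. Then every set $X$ of decoys covers measure at most

$$\int\psi(q)\,d\mu+\sum_{e\in X}\nu\int_{F_e}q\,d\mu.$$

**Proof** Fix the base point and the true marks. This determines which sets $F_e$, $e\in X$, contain the point. Suppose that $m$ of them do. A decoy $e=(j,K)$ covers the point exactly when the point lies in $F_e$ and $Z(t,i,K_{t,i})=1$. This mark is not a true mark, since $K_{t,i}\neq K^*_{t,i}$. At most $m$ distinct marks are involved, so the point is covered with probability at most $1-e^{-\nu m}$. The tangent of $1-e^{-x}$ at $x=\ln(1/q)$ gives $1-e^{-\nu m}\leqslant\psi(q)+q\nu m$. Integrating proves the lemma. ■

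We call $\nu\int_{F_e}q\,d\mu$ the *charge* of the decoy $e$.

## 3 Random Walk and Offers

This section presents the process of Ref. [12] that produces the constant $\rho$. We claim no novelty for it, and we prove the version that we need.

Fix integers $J,D\geqslant1$, and let $\gamma=1+1/J$ and $\delta=1-1/\gamma$. *Move* $t$ leads from date $t$ to date $t+1$. It consists of a *step*, which is $+1$ with probability $J/(2J+1)$ and $-1$ otherwise, and a *coin*, which is uniform in $[0,1)$. All steps and coins are independent. The steps define a walk $Y$, which tends to $-\infty$ almost surely. Put

$$H(t,t')=\max_{t\leqslant t''\leqslant t'}Y_{t''}-Y_t,\qquad H(t)=H(t,\infty),\qquad\varphi(x)=\max\{0,1-\gamma^{x-D}\}.$$

By the gambler's ruin formula, $H(t)$ is distributed as a variable $H$ with $\Pr[H\geqslant m]=\gamma^{-m}$ and $\Pr[H=m]=\delta\gamma^{-m}$ for integers $m\geqslant0$.

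A *buyer* makes offer number $0$ at its start date. Suppose that it has just made an offer at date $t$. Let $t_1<t_2<\cdots$ be the later dates at which $Y=Y_t-1$. Almost surely, this list is finite and nonempty. Since $\varphi(0)>0$, we can define $p_1,p_2,\ldots$ successively by

$$\sum_{i\leqslant m}p_i\,\varphi(H(t_i,t_m))=\varphi(H(t,t_m)+1).\tag{2}$$

**Lemma 3** We have $p_m\geqslant0$ and $\sum_mp_m\leqslant1$. If $H(t,t_m)\geqslant D-1$, then $p_m=0$. Moreover,

$$\sum_ip_i\,\varphi(H(t_i))=\varphi(H(t)+1).\tag{3}$$

**Proof** We use induction on $m$. Let $\Phi$ be the right side of Formula (2). We first show that the terms with $i<m$ sum to at most $\Phi$, which gives $p_m\geqslant0$. This is trivial for $m=1$. If $H(t,t_m)=H(t,t_{m-1})$, it follows from Formula (2) for $m-1$, because $\varphi$ is non-increasing. Otherwise, the walk reaches a new maximum after $t_{m-1}$. Then $H(t_i,t_m)=H(t,t_m)+1$ for all $i<m$, and the terms sum to $\Phi\sum_{i<m}p_i\leqslant\Phi$.

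If $H(t,t_m)\geqslant D-1$, then $\Phi=0$ and so $p_m=0$. Otherwise $\Phi>0$. Every coefficient on the left of Formula (2) is at least $\Phi$, since $H(t_i,t_m)\leqslant H(t,t_m)+1$. In both cases, $\sum_{i\leqslant m}p_i\leqslant1$.

After the last date $t_m$, the walk stays below $Y_t-1$. For this $m$, Formula (2) is Formula (3). ■

The buyer makes its next offer at the first $t_m$ for which the coin of move $t_m-1$ is below $p_m/(1-\sum_{i<m}p_i)$, where $0/0=0$. The rule then restarts from that date. If there is no such $t_m$, the offer at $t$ is the last one.

Given the walk, the next offer is thus at $t_m$ with probability $p_m$. The offers up to date $t$ depend only on the moves before $t$. Given an offer at $t$, the later offers depend only on the moves from $t$ on.

Let $\kappa=\mathbb E\sum_ip_i$ be the probability that an offer is followed by another. The number $p_i$ is determined by date $t_i$, so Formula (3) and the strong Markov property give

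$$\kappa\,\mathbb E\varphi(H)=\mathbb E\varphi(H+1).\tag{4}$$

In particular, $\kappa<1$, and offer number $u$ exists with probability $\kappa^u$.

Call an offer at date $t$ *low* if $H(t)<D$. The *slope* of the buyer is $Q=\gamma^{-(\text{number of low offers})}$.

**Lemma 4** Condition on the whole walk and on the coins of the moves before $t$. If offer number $u$ is made at date $t$, then almost surely the conditional expectation of $Q$ is at most $\gamma^{-u}\gamma^{H(t)-D}$, with equality if $H(t)<D$. Also, $\mathbb EQ=1-\mathbb E\varphi(H)$.

**Proof** Let $G(t)$ be the expected slope, given the walk, of a buyer that starts at $t$. Then

$$G(t)=\gamma^{-\mathbf 1[H(t)<D]}\Big(1-\sum_ip_i\big(1-G(t_i)\big)\Big).$$

By Formula (3), the function $1-\varphi(H(t))=\min\{1,\gamma^{H(t)-D}\}$ satisfies the same recursion. The difference $\Delta$ of the two solutions is bounded and satisfies $|\Delta(t)|\leqslant\sum_ip_i|\Delta(t_i)|$. The strong Markov property gives $\mathbb E|\Delta(t)|\leqslant\kappa\,\mathbb E|\Delta(t)|$. Hence $G(t)=1-\varphi(H(t))$ almost surely, which also gives $\mathbb EQ$.

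The offers from date $t$ on thus contribute the factor $\min\{1,\gamma^{H(t)-D}\}$ in expectation. Now consider the earlier offer number $u-m$, which was made at level $Y_t+m$. The levels of successive offers decrease, and by Lemma 3 the walk climbs fewer than $D$ levels above an offer before the next one. Therefore this offer is low unless $H(t)\geqslant D+m$. The earlier offers contribute a factor of at most $\gamma^{-u+\max\{0,H(t)-D\}}$, with equality if $H(t)<D$. Multiplying the two factors proves the lemma. ■

**Lemma 5** Let $W=(1-\kappa)/(1-\kappa/\gamma)\leqslant1$ and $\Gamma=\mathbb E\psi(Q)+W\gamma^{-D}$. If $D=\lceil\alpha J\rceil$ and $J\to\infty$, then $\Gamma\to\rho$.

**Proof** Write $\bar\varphi=\mathbb E\varphi(H)=1-\gamma^{-D}-D\delta\gamma^{-D}$. Summing the equality case of Lemma 4 over the low offers gives

$$\mathbb E[Q\ln(1/Q)]=\ln\gamma\sum_{u\geqslant0}(\kappa/\gamma)^u\,\mathbb E\big[\gamma^{H-D}\mathbf 1[H<D]\big]=\frac{D\delta\gamma^{-D}\ln\gamma}{1-\kappa/\gamma}.$$

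Therefore

$$\Gamma=\bar\varphi+\gamma^{-D}\,\frac{(1-\kappa)/\delta-D\ln\gamma}{(1-\kappa/\gamma)/\delta}.\tag{5}$$

In the limit, $D\delta$ and $D\ln\gamma$ tend to $\alpha$. Hence $\gamma^{-D}\to\rho$ and $\bar\varphi\to1-(1+\alpha)\rho=\rho$.

Since $H$ is geometric, Formula (4) gives $\bar\varphi=\delta\varphi(0)+\kappa\bar\varphi/\gamma$. Thus

$$\frac{1-\kappa/\gamma}{\delta}=\frac{\varphi(0)}{\bar\varphi}\to\frac{1-\rho}{\rho}=1+\alpha.$$

It follows that $\kappa\to1$ and $(1-\kappa)/\delta=(1-\kappa/\gamma)/\delta-\kappa\to\alpha$. The fraction in Formula (5) therefore tends to $0$. ■

## 4 Lower Bound above 0.3178…

We now build a keyed system with gap close to $\rho$, with $d^{O(1)}$ groups, and with $\zeta=e^{-\Omega(d)}$.

Let $\eta<1/2$ be the reciprocal of a positive integer, and put $\nu=\eta$. Choose the following constants in order.

1. Choose $J$ and $D$ with $\Gamma\leqslant\rho+\eta$. Let $\Sigma=\mathbb Z_{2J+1}$. Let $J$ residues stand for the step $+1$ and the others for $-1$, so that a uniform residue gives a step of the walk.
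2. Choose an integer $L\geqslant2/(\eta\delta)$.
3. Choose a multiple $T$ of $1/\eta$, with $(1-\eta)^5T\geqslant1$, so large that two conditions hold. First, for every $m<L$, the walk climbs $m$ levels within $\eta T$ moves with probability at least $(1-\eta)\gamma^{-m}$. Second, $\sum_{t=0}^{T-1}\varepsilon_t\leqslant\eta T$, where $\varepsilon_t$ is the expected number of offers made more than $t$ dates after the start. This is possible because a buyer makes finitely many offers in expectation, so $\varepsilon_t\to0$.
4. Choose $\theta$, the reciprocal of a positive integer, with $2|\Sigma|\theta T\gamma^L\leqslant1$.
5. Choose an integer $r\geqslant2$ with $|\Sigma|\exp(-\eta^2\theta r/(2T^2))\leqslant\eta(1-\kappa)/T$.

The only growing parameter is $d$, which is a multiple of $1/\theta$.

**Keys.** A key is a map $\chi:[d]\to\Sigma$ that takes each nonzero value exactly $\theta d$ times. Each class $\chi^{-1}(x)$, including that of $0$, has at least $\theta d$ letters. We call $\chi$ close to $\chi^*$ if $\chi^*$ is nonzero on more than a $2|\Sigma|\theta$ fraction of some class of $\chi$. Every key is close to itself, since $2|\Sigma|\theta<1$. The support of a uniform key is a uniform subset of density $(|\Sigma|-1)\theta$. By Hoeffding's inequality for sampling without replacement [15], we may take

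$$\zeta=|\Sigma|\,e^{-2\theta^3d}.\tag{6}$$

**Words.** Let $A=\Sigma\times[d]^{r-1}$ and $B=\Sigma\times[d]^r$. The *label* of a word under $\chi$ is

$$\chi(x_0,v_1,v_2,\ldots)=x_0+\chi(v_1)+\chi(v_2)+\cdots.$$

A uniform word has a uniform label. For $a\in A$, define a distribution $P_\chi(a,\cdot)$ on $B$ as follows. Draw a uniform residue $x\in\Sigma$, draw a uniform letter $v\in\chi^{-1}(x)$, and insert $v$ into $a$ at a uniform one of the $r$ positions.

For $b\in B$, let $n_x(b)$ count the letters of $b$ that lie in $\chi^{-1}(x)$, with multiplicity. Call $b$ *balanced* for $\chi$ if $n_x(b)\geqslant(1-\eta/T)\,r|\chi^{-1}(x)|/d$ for all $x$. By the Chernoff bound and the choice of $r$, a uniform $b$ is unbalanced with probability at most $\eta(1-\kappa)/T$. If $b$ is balanced, $\omega\in\Sigma$, and $x=\chi(b)-\omega$, then counting the positions that can be deleted gives

$$\frac{|B|}{|A|}\sum_{a:\,\chi(a)=\omega}P_\chi(a,b)=\frac{d\,n_x(b)}{|\Sigma|\,r\,|\chi^{-1}(x)|}\geqslant\frac{1-\eta/T}{|\Sigma|}.\tag{7}$$

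**Sellers.** There is one block of stages for each date $t=0,\ldots,T-1$. A *seller* $S$ consists of a start date $t_0\in\{0,\ldots,T-1\}$ and words $a=(a_0,\ldots,a_{T-1})\in A^T$. Under a key vector $K$, its walk has level $0$ at date $t_0$, and the step of move $t$ is given by the label $K[t](a_t)$.

For $0\leqslant m<L$, the seller makes a *sale* of level $m$ at the first date in $[t_0,T-1]$ at which its level is $m$, if there is such a date. The groups are the pairs $(S,i)$ with $i\in[I]$. Their number is

$$IT|A|^T=IT|\Sigma|^Td^{(r-1)T}.\tag{8}$$

**Buyers.** The base points are buyers. A buyer has a start date in $\mathbb Z$, with counting measure, and the following independent random data:

- uniform words $b=(b_0,\ldots,b_{T-1})\in B^T$, and a uniform *selector* in $[0,1)$;
- moves for all negative dates;
- for each date $0\leqslant t<T$ and each key, a coin;
- for each key, a *continuation*, which is a sequence of moves for all dates $t\geqslant T$.

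Under $K$, move $t$ with $0\leqslant t<T$ has the step given by $K[t](b_t)$ and the coin indexed by $(t,K[t])$. From date $T$ on, the buyer uses the continuation indexed by $K[T-1]$.

For every fixed $K$ and start date, this is exactly the process of Section 3. Summing over start dates, the buyers that make offer number $u$ at date $t$ have measure $\kappa^u$. Those that make their last offer at date $t$ have measure $\sum_u\kappa^u(1-\kappa)=1$.

**Items.** Suppose that, under $K$, the last sale of $S$ has date $t$ and level $m$. Define

$$w_S^K(b)=\frac{\gamma^m}{L\delta|A|^T}\prod_{t'=t}^{T-1}|B|\,P_{K[t']}(a_{t'},b_{t'}).\tag{9}$$

For fixed $K$, $t$, and $b$, take the sellers whose last sale is at $t$ in a fixed order. Give them consecutive intervals of lengths $w^K_S(b)$, starting from $0$.

The item $((S,i),K)$ has stage $(t,i)$. Its target consists of the buyers whose last offer under $K$ is at date $t$ and whose selector lies in the interval of $S$. Every target has measure at most $1$.

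**Lemma 6** For every $K^*$, the items with key vector $K^*$ cover measure at least $V=(1-\eta)^5T$.

**Proof** All walks in this proof are taken under $K^*$. Fix a date $t$ with $\eta T\leqslant t<T$. Suppose that $b_{t'}$ is balanced for $K^*[t']$ for every $t'\geqslant t$.

We sum Formula (9) over the sellers whose last sale is at $t$, grouping them by start date and label sequence. Each coordinate $t'<t$ contributes the factor $1/|\Sigma|$. By Formula (7), each other coordinate contributes at least $(1-\eta/T)/|\Sigma|$. The total length of the intervals is therefore at least

$$(1-\eta)\sum_{m<L}\frac{\gamma^m}{L\delta}\sum_{t_0=0}^t\Pr[\text{a random walk started at }t_0\text{ has its last sale at date }t\text{ and level }m].$$

After a sale, the walk never climbs higher with probability $\delta$. So the inner sum is at least $\delta$ times the probability of climbing $m$ levels within $t$ moves, and hence at least $\delta(1-\eta)\gamma^{-m}$. The total length is thus at least $(1-\eta)^2$.

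The buyers with an offer at $t$ have measure $1/(1-\kappa)$, and this event does not depend on the words $b_{t'}$ with $t'\geqslant t$. Those among them for which one of these words is unbalanced have measure at most $\eta$. Therefore the union of the targets of date $t$ has measure at least $(1-\eta)^3$.

By Formula (1), the $I$ items of a seller cover at least a $1-\eta$ fraction of their common target. Targets of different dates are disjoint, since a buyer has only one last offer. Summing over the $(1-\eta)T$ dates proves the lemma. ■

**Lemma 7** For every $K^*$, the second condition of Definition 3 holds with numbers whose sum is at most $(\rho+5\eta)T$.

**Proof** Let $Q$ be the slope of a buyer under $K^*$. We apply Lemma 2 with $q=Q$ for the buyers that make an offer in $[0,T-1]$ under $K^*$, and $q=1$ for all others. The buyers of the first kind with a negative start date have measure at most $\sum_{t=0}^{T-1}\varepsilon_t\leqslant\eta T$. Since $\psi(1)=0$,

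$$\lambda_0:=\int\psi(q)\,d\mu\leqslant T\big(\mathbb E\psi(Q)+\eta\big).\tag{10}$$

Let $e=((S,i),K)$ be a decoy, whose sale has date $t$ and level $m$. Since $K[t']=K^*[t']$ for $t'<t$, the seller also makes this sale under $K^*$. For the same reason, every buyer has the same moves before $t$ under $K$ and under $K^*$. In particular, $q=Q$ on $R_e$, and the charge of $e$ is $\pi_i\int_{R_e}Q\,d\mu$.

Let $\mu'$ be the measure obtained from $\mu$ by drawing $b_{t'}$ from $P_{K[t']}(a_{t'},\cdot)$ for each $t'\geqslant t$. Integrating out the selector gives

$$\int_{R_e}Q\,d\mu\leqslant\frac1{L\delta|A|^T}\int\gamma^mQ\;\mathbf 1[\text{the last offer under }K\text{ is at }t]\,d\mu'.\tag{11}$$

Let $x_{t'}$ and $v_{t'}$ be the residue and the letter used to draw $b_{t'}$. Under $K$, the label of $b_{t'}$ is $K[t'](a_{t'})+x_{t'}$, which is uniform. Hence the buyer's process under $K$ has its usual distribution. The event that its last offer is at $t$ and has number $u$ therefore has $\mu'$-measure $\kappa^u(1-\kappa)$.

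This event is determined by the start date, the moves before $t$, the residues $x_{t'}$, and the coins and continuation indexed by $K$. Condition on all these data. Because $e$ is a decoy, two facts hold.

- Each $v_{t'}$ is uniform in a class of $K[t']$, and $K[t']$ is not close to $K^*[t']$. So, with probability at least $1-2|\Sigma|\theta T$, we have $K^*[t'](v_{t'})=0$ for all $t'\geqslant t$. In that case, the buyer and the seller take the same steps in moves $t,\ldots,T-1$ under $K^*$.
- We have $K[t']\neq K^*[t']$ for all $t'\geqslant t$. So the true coins of these moves and the true continuation keep their original distribution, independently of the letters $v_{t'}$.

Extend the seller's walk under $K^*$ beyond date $T$ by random steps, and let $H_S$ be its largest level from its start date on. The level $m$ is a running maximum at date $t$. A buyer that copies the seller's steps therefore has $H(t)$ distributed as $H_S-m$.

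We now use Lemma 4 and $Q\leqslant1$. The lemma applies because every finite sequence of steps has positive probability. The conditional expectation of $\gamma^mQ$ is at most

$$\gamma^{-u}\,\mathbb E\big[\gamma^{H_S-D}\mathbf 1[H_S<L]\big]+\gamma^L\Pr[H_S\geqslant L]+2|\Sigma|\theta T\gamma^L.$$

The last term is at most $1$. Multiply by $\kappa^u(1-\kappa)$ and sum over $u$. By Formula (11), the charge of $e$ is at most

$$\lambda_{(S,i)}:=\frac{\pi_i}{L\delta|A|^T}\Big(W\,\mathbb E\big[\gamma^{H_S-D}\mathbf 1[H_S<L]\big]+\gamma^L\Pr[H_S\geqslant L]+1\Big).$$

This number depends only on $K^*$ and the group, as Definition 3 requires.

For a fixed start date and uniform $a\in A^T$, the variable $H_S$ is distributed as $H$. We have $\mathbb E[\gamma^H\mathbf 1[H<L]]=L\delta$ and $\gamma^L\Pr[H\geqslant L]=1$. By Formula (1) and the choice of $L$,

$$\sum_{S,i}\lambda_{(S,i)}\leqslant(1+\eta)\,T\Big(W\gamma^{-D}+\frac2{L\delta}\Big)\leqslant T\big(W\gamma^{-D}+3\eta\big).$$

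Adding Formula (10) gives a total of at most $(\Gamma+4\eta)T\leqslant(\rho+5\eta)T$. ■

**Theorem 1** For every $\epsilon>0$, there are constants $\xi\in(0,1]$ and $C$ with the following property. Let $l\geqslant C$ and $k_0\geqslant1$ be integers, and let $k=lk_0$. There is a coverage function $f$ on at most $k\,2^{Cl^\xi}$ elements, divided into $l$ groups of budget $k_0$, such that every one-pass algorithm with memory at most $k\,2^{l^\xi/C}$ has a stream on which

$$\mathbb Ef(X)<(\rho+\epsilon)\,\mathrm{OPT}.$$

**Proof** By Lemmas 6 and 7, and since $V\geqslant1$, the system has gap $\beta=(\rho+5\eta)/(1-\eta)^5$. Choose $\eta$ with $\beta+2\eta<\rho+\epsilon$, and let $\xi=1/((r-1)T)$.

Let $d$ be the largest multiple of $1/\theta$ for which the number in Formula (8) is at most $l$. Add groups whose items cover nothing until there are exactly $l$ groups. Then $d=\Theta(l^\xi)$, and $N=IT$ is a constant. The number of elements is at most $2k|\Sigma|^{dN}=k\,2^{O(l^\xi)}$.

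By Formula (6), $\zeta=e^{-\Omega(l^\xi)}$. For sufficiently large $C$ and all $l\geqslant C$,

$$\frac{N^2\zeta s}{k_0}\leqslant N^2\zeta\,l\,2^{l^\xi/C}\leqslant\eta.$$

Lemma 1 now gives a stream with $\mathbb Ef(X)\leqslant(\beta+\eta)\,\mathrm{OPT}$. ■

## 5 Lower Bound near 1/2

For ratios close to $1/2$, a different construction makes the exponent linear in $l$. It has $d$ regions, each with its own groups. Half of the regions later turn out to be *busy*: their groups are needed elsewhere, so shared groups must cover them. Some of the shared items arrive before the busy half is known, and a decoy among them wastes half of its coverage on points that are already well covered.

Fix a small $\nu>0$ and an even integer $d\geqslant48$. A key is a subset of $[d]$ of size $d/2$. Two keys are close if the size of their intersection differs from $d/4$ by more than $\nu d/4$. Every key is close to itself, and Hoeffding's inequality [15] gives $\zeta=2e^{-\nu^2d/4}$.

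There are four blocks, $t=1,2,3,4$, and $K[2]$ is the set of busy regions under $K$. For each $v\in[d]$, there is a base point $(v,1)$ of measure $1/d$ and a base point $(v,2)$ of measure $48/d$. Put $y_t^K=\exp(-\nu\min\{\tau_t^K,I\})$.

There are $(d+2)I$ groups, indexed as follows by $v\in[d]$ and $i\in[I]$. The table defines the item of each group with key vector $K$.

| Group | Stage | Target |
|---|---|---|
| $(v,i)$, if $v\notin K[2]$ | $(1,i)$ | points over $(v,1)$ |
| $(v,i)$, if $v\in K[2]$ | $(4,i)$ | points over $(v,2)$ |
| $(\text{early},i)$ | $(2,i)$ | points over $K[2]\times\{1\}$ with $y_1^K<1/2$ |
| $(\text{late},i)$ | $(3,i)$ | points over $K[2]\times\{1\}$ with $y_1^K\geqslant1/2$ |

**Lemma 8** This system has a gap $\beta(\nu)$ that does not depend on $d$ and tends to $1199/2400$ as $\nu\to0$.

**Proof** Fix $K^*$, and write $\tau_t$ and $y_t$ for the values under $K^*$. The targets of the items with key vector $K^*$ have a union of measure $1+24$. By Formula (1), these items cover at least $V=25(1-\nu)$. Every target has measure at most $1\leqslant V$.

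Assign a function $\iota_j$ on $U$ to each group $j$. For $j=(\text{early},i)$, let $\iota_j=\nu/2$ on the points over $[d]\times\{1\}$ with $y_1<1/2$ and $\tau_2\geqslant i$, and let $\iota_j=0$ elsewhere. For every other group, let $\iota_j=\nu\mathbf 1_{F_e}$ with $e=(j,K^*)$. We apply Lemma 2 with $q=\exp(-\sum_j\iota_j)$, whose values are as follows.

| Base point | $q$ when $y_1<1/2$ | $q$ when $y_1\geqslant1/2$ |
|---|---|---|
| $(v,1)$, $v$ not busy | $y_1\sqrt{y_2}$ | $y_1$ |
| $(v,1)$, $v$ busy | $\sqrt{y_2}$ | $y_3$ |
| $(v,2)$, $v$ not busy | $1$ | $1$ |
| $(v,2)$, $v$ busy | $y_4$ | $y_4$ |

As $\nu\to0$, the variables $y_t$ converge in distribution to independent uniform variables on $[0,1]$. The means of $q$ in the four rows tend to $11/24$, $14/24$, $1$, and $1/2$. Put $\lambda_0=\int\psi(q)\,d\mu$ and $\lambda'_j=\int q\,\iota_j\,d\mu$. Since $\sum_j\iota_j=\ln(1/q)$,

$$\lambda_0+\sum_j\lambda_j'=\int(1-q)\,d\mu\;\to\;\frac{23}{48}+12.\tag{12}$$

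It remains to bound how far the charge of a decoy in group $j$ can exceed $\lambda'_j$. Note that every visible item of block 3 or 4 has $K[2]=K^*[2]$.

(1) In a group $(\text{late},i)$, or a group $(v,i)$ with $v$ not busy, all visible items have the same stage and target. Their charge is exactly $\lambda'_j$.

(2) In a group $(\text{early},i)$, the set $K[2]$ of a decoy contains at most $(1+\nu)d/4$ busy regions and at most $(1+\nu)d/4$ other regions. The contribution of a region to the charge depends only on whether it is busy. Hence the charge is at most $(1+\nu)\lambda'_j$. The numbers $\lambda'_j$ of these groups sum to at most $\sum_i\pi_i/2\leqslant1$, so their total excess is at most $\nu$.

(3) In a group $(v,i)$ with $v$ busy, a decoy of block 4 has charge

$$\lambda'_j=\frac{48\pi_i}{d}\,\mathbb E[y_4\mid\tau_4\geqslant i]\geqslant\frac{48\pi_i}{d}\cdot\frac{e^{-\nu i}}{1+e^{-\nu}}\geqslant\frac{24\pi_ie^{-\nu i}}d.$$

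A decoy of block 1 has charge at most $\pi_i/d$, because $q\leqslant1$. The total excess of these groups is at most

$$\frac12\sum_{i\in[I]}\pi_i\max\{0,1-24e^{-\nu i}\}\;\to\;\frac12\int_0^{1/24}(1-24y)\,dy=\frac1{96}.$$

Let $\lambda_j$ be $\lambda'_j$ plus the bound on its excess. By Formula (12), the sum of $\lambda_0$ and all $\lambda_j$ is bounded by a quantity that does not depend on $d$ or $K^*$ and tends to $23/48+12+1/96=1199/96$. Dividing by $V\to25$ proves the lemma. ■

**Theorem 2** There is an absolute constant $C$ with the following property. Let $l\geqslant C$ and $k_0\geqslant1$ be integers, and let $k=lk_0$. There is a coverage function $f$ on at most $k\,2^{Cl}$ elements, divided into $l$ groups of budget $k_0$, such that every one-pass algorithm with memory at most $k\,2^{l/C}$ has a stream on which

$$\mathbb Ef(X)<0.4996\,\mathrm{OPT}.$$

**Proof** Since $1199/2400<0.4996$, we can fix $\nu,\eta>0$ with $\beta(\nu)+2\eta<0.4996$. Let $d$ be the largest even integer with $(d+2)I\leqslant l$, and add groups whose items cover nothing until there are $l$ groups. Then $d=\Theta(l)$, $N=4I$, and $\zeta=e^{-\Omega(l)}$. There are at most $2k\,2^{dN}$ elements. For sufficiently large $C$, we have $N^2\zeta s/k_0\leqslant\eta$, and Lemma 1 applies. ■

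We finally return to the objective $h=f+g$.

**Corollary 1** Fix any curvature $c^g\in[0,1)$.

1. Theorems 1 and 2 hold for objectives $f+g$ in which $g$ has curvature $c^g$.
2. For fixed $\epsilon>0$ and $p\geqslant1$, no one-pass algorithm with memory $(k\log n)^p$ guarantees the ratio $\rho+\epsilon$ for such objectives. This holds when all budgets equal $1$. It also holds for equal budgets with $l=(\log k)^{O(1)}$ and $n=k^{O(1)}$, where the exponents depend on $\epsilon$ and $p$.

**Proof** For $\theta'>0$, let

$$g(X)=\theta'\Big(|X|+\frac{c^g}{1-c^g}\max\{0,|X|-1\}\Big).$$

This is an increasing convex function of $|X|$, so it is monotone and supermodular. Its curvature is $c^g$ on every ground set with at least two elements. For small $\theta'$, it is at most $\eta k_0V$ on feasible sets. The proofs of both theorems leave a slack of $\eta$ in the ratio, which gives the first claim.

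For the second claim, we apply Theorem 1 in two ways. With $k_0=1$, we have $\log n=O(k)$, so $(k\log n)^p\leqslant k\,2^{k^\xi/C}$ for large $k$. Alternatively, let $k_0\to\infty$ and $l=\lceil(2Cp\log_2k_0)^{1/\xi}\rceil$. Then $n=k^{O(1)}$ and $2^{l^\xi/C}\geqslant k_0^{2p}$, while $(k\log n)^p=k_0^{p+o(1)}$. ■

**Remark 1** The ratio stated in Ref. [8] exceeds $\rho$ when $c^g\leqslant0.31$ and its accuracy parameters are small. Every one-pass algorithm with that guarantee therefore needs memory $k\cdot2^{l^{\Omega(1)}}$ in the worst case, including its buffer. For $c^g=0$ and sufficiently small accuracy parameters, it needs $k\cdot2^{\Omega(l)}$. The latter bound also applies to the one-pass guarantee of Ref. [6].

**Remark 2** The solution used to bound OPT takes exactly $k_0$ elements from each group, so the lower bounds hold for exact quotas as well. We may also append elements that cover nothing until every group has the same number of arrivals. This at most doubles the ground set and does not affect the proofs. The bounds then hold for budgets proportional to the group sizes, as considered in Refs. [6, 8].

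## 6 Conclusion

For monotone submodular maximization under a fairness constraint in one adversarial pass, the optimal ratio is $0.3178\ldots$ with any polynomial amount of memory, just as with nearly linear memory. Any fixed improvement needs memory exponential in a power of the number of groups, and a ratio close to $1/2$ needs memory exponential in the number of groups itself. The same lower bounds hold after adding a supermodular function of any curvature below $1$, although we do not claim that $\rho$ is attainable for positive curvature. The exponent $\xi$ in Theorem 1 tends to zero with $\epsilon$. Whether every fixed ratio above $\rho$ needs memory $2^{\Omega(l)}$ remains open.
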